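# Sharp Sample Sizes for Learning ReLUs via Projected Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns fitting a Rectified Linear Unit (ReLU) to $n$ Gaussian samples labeled by a planted weight vector in a closed set. Soltanolkotabi proved that projected gradient descent converges linearly once $n$ exceeds an unspecified multiple of $n_0$, the squared Gaussian width of the descent cone. We study the best possible multiple. For convex sets we find the exact worst-case tradeoff between the sample size and the basin of attraction of projected gradient descent on the nonconvex ReLU loss. In particular, any multiple above $3+\sqrt5$ suffices when starting at the origin. We then show that reusing the first gradient and averaging the iterates gives global convergence, at a dimension-free linear rate, above $2n_0$ samples for convex sets and above $4n_0$ samples for arbitrary sets. Both constants are optimal. Below $2n_0$ a convex constraint does not determine the weights. Below $4n_0$ every algorithm that accesses the set through projections needs exponentially many of them in the worst case.

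## 1 Introduction

Fitting a single neuron is among the most basic nonlinear regression problems. Given features $x_1,\dots,x_n\in\mathbb R^d$ and labels $y_1,\dots,y_n$, one solves

$$\min_w\ \mathcal L(w):=\frac1n\sum_{i=1}^n\big(\sigma(\langle x_i,w\rangle)-y_i\big)^2\quad\text{subject to}\quad w\in\mathcal K, \tag{1.1}$$

where $\sigma(a)=\max(0,a)$ and $\mathcal K$ is a sublevel set of a regularizer $\mathcal R$.

The loss is nonconvex, and the constraint may be too. Nevertheless, Soltanolkotabi [1] showed that, for Gaussian features, projected gradient descent started at zero reaches a planted vector $w^*$ with error $2^{-\tau}\|w^*\|$ after $\tau$ steps. His theorem requires $n>cn_0$, where $n_0$ measures the complexity of $\mathcal K$ at $w^*$. The constant $c$ is not specified, and the proof takes it to be at least $8\cdot10^9$.

This constant hides several questions. How many samples are lost because the ReLU erases negative responses? How many are lost to the nonconvexity of the loss, and how many to that of the constraint? Which of these losses can a better use of gradients and projections avoid? We address these questions with matching upper and lower bounds.

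## 2 Measures of statistical resources

Throughout, $\mathcal K=\{w:\mathcal R(w)\le\mathcal R(w^*)\}$ is closed. Every closed set containing $w^*$ has this form, with $\mathcal R=\operatorname{dist}(\cdot,\mathcal K)$. We write $\mathcal P_{\mathcal K}$ for any nearest-point map, $\mathcal B^d$ for the unit ball, and $\|\cdot\|$ for the Euclidean or operator norm. Our unit of sample size is that of [1].

**Definition 2.1 (baseline sample size).** Let $\mathcal C$ be the smallest closed cone, not necessarily convex, containing $\mathcal K-w^*$. With $g\sim\mathcal N(0,I_d)$, set
$$\omega(T)=\mathbb E\sup_{u\in T}\langle g,u\rangle,\qquad n_0=\omega^2(\mathcal C\cap\mathcal B^d).$$

A second quantity measures the nonconvexity of the loss.

**Definition 2.2 (basin constant).** For $v\in\mathbb R^2$, $z\sim\mathcal N(0,I_2)$ and $r\in(0,1)$, set
$$D(v)=\tfrac12\,\mathbb E\min\big\{(z_1+\langle v,z\rangle)^2,\ \langle v,z\rangle^2\big\},\qquad c(r)=\sup_{0<\|v\|\le r}\frac{\|v\|^2}{D(v)}.$$

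**Lemma 2.3.** *The function $c$ is finite, continuous and nondecreasing. It satisfies $c(r)>2$ and $c(r)\to2$ as $r\to0$. At $r_0=(\sqrt5-1)/2$ it equals $2/r_0^2=3+\sqrt5$.*

## 3 Sharp results for learning ReLUs

The features are i.i.d. $\mathcal N(0,I_d)$ and form the rows of $X$. Unless stated otherwise, $y=\sigma(Xw^*)$. "With high probability" means with probability at least $1-Ce^{-\gamma n}$. Here and below, $C,\gamma>0$ depend only on the parameters $\varepsilon$ and $r$, never on $d$, $\mathcal K$ or $w^*$.

Up to a factor that only rescales the step size, the generalized gradient of [1] is
$$\nabla\mathcal L(w)=\frac1n\sum_i\big(\sigma(\langle x_i,w\rangle)-y_i\big)\big(1+\operatorname{sgn}\langle x_i,w\rangle\big)x_i,\qquad \operatorname{sgn}0=0.$$
For $\lambda\in[0,1)$ and $\beta\in(0,1]$ we consider the updates
$$G_\lambda(w)=(1-\lambda)\nabla\mathcal L\Big(\frac{w}{1-\lambda}\Big)+2\lambda\nabla\mathcal L(0),$$
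$$w_{\tau+1}=(1-\beta)w_\tau+\beta\,\mathcal P_{\mathcal K}\big(w_\tau-\mu G_\lambda(w_\tau)\big). \tag{3.1}$$
Each step costs one gradient of $\mathcal L$ and one projection. The case $\lambda=0$, $\beta=1$ is projected gradient descent. We begin with $\lambda=0$.

**Theorem 3.1.** *Fix $r,\varepsilon\in(0,1)$ and let $\lambda=0$.*

*(a) Let $\mathcal K$ be convex, $w^*\neq0$, and $n\ge(1+\varepsilon)c(r)n_0$. Take $\mu\in(0,\gamma]$, and either $\beta=1$ with $\mu\|X\|^2\le n/2$, or $\beta\in(0,\gamma]$. With high probability, for every $w_0\in\mathcal K$ with $\|w_0-w^*\|\le r\|w^*\|$ and every $\tau$,*
$$\|w_\tau-w^*\|^2\le2(1-\gamma\beta\mu)^\tau\|w_0-w^*\|^2 .$$

*(b) For all large $n$ there are $d$, a convex $\mathcal K$ and $w^*\ne0$ with $n\ge(1-\varepsilon)c(r)n_0$ for which the following holds with high probability. Some $w\in\mathcal K$ with $\|w-w^*\|\le r\|w^*\|$ is a local minimum of $\mathcal L$ with $\mathcal L(w)>0$ and $\nabla\mathcal L(w)=0$. It is therefore a fixed point of (3.1) for all $\mu,\beta$.*

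Thus $c(r)$ is exactly the price of a basin of relative radius $r$. For the initialization used in [1] we obtain an explicit constant.

**Corollary 3.2.** *Let $\mathcal K$ be convex, $w^*\ne0$, and $n\ge(1+\varepsilon)(3+\sqrt5)n_0$. With high probability, the first step from the origin, $w_1=\mathcal P_{\mathcal K}(-2\nabla\mathcal L(0))$, satisfies $\|w_1-w^*\|\le r_0\|w^*\|$. The subsequent iterates converge as in Theorem 3.1(a).*

Any $\lambda>0$, however small, removes the cost of the nonconvex loss. It also lets us treat arbitrary constraints, arbitrary feasible starting points and corrupted labels.

**Theorem 3.3.** *Let $\kappa=1$ if $\mathcal K$ is convex and $\kappa=2$ otherwise. Fix $\varepsilon,\lambda\in(0,1)$ and assume*
$$n\ge2\kappa(1+\varepsilon)\,n_0. \tag{3.2}$$
*Put $\eta=\varepsilon/50$ and $\alpha=\min(5\eta,\lambda/2)$. Choose $\mu\ge2/(\lambda\eta^3)$ and $0<\beta\le\eta/(16\mu)$. With high probability, simultaneously for all $w_0\in\mathcal K\cup\{0\}$, all labels $y=\sigma(Xw^*)+\xi$ with $\xi\in\mathbb R^n$, and all $\tau$,*
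$$\|w_\tau-w^*\|\le3\sqrt\mu\,(1-\alpha\beta)^{\tau/2}\|w_0-w^*\|+\frac{4\mu}{\sqrt{\alpha\eta}}\cdot\frac{\|\xi\|}{\sqrt n}.$$

The parameters depend only on $\varepsilon$ and $\lambda$. Without noise, relative error $\delta$ therefore costs $O_{\varepsilon,\lambda}(\log(1/\delta))$ gradients and projections, the same order as in [1]. The next theorem shows that neither constant in (3.2) can be reduced.

**Theorem 3.4.** *Fix $\varepsilon\in(0,1)$.*

*(a) Let $\mathcal K$ be any convex set, $w^*\neq0$, and $n\le(2-\varepsilon)n_0$. With probability at least $1-Ce^{-\gamma n_0}$, some $w\in\mathcal K\setminus\{w^*\}$ has $\mathcal L(w)=0$.*

*(b) For all large $n$ there is $d\le Cn$ with the following property. Consider any randomized algorithm that receives $(X,y)$, has unlimited computing power, and accesses $\mathcal K$ only through at most $e^{\gamma n}$ calls to $\mathcal P_{\mathcal K}$. There are a finite set $\mathcal K$, a nonzero $w^*\in\mathcal K$ and a nearest-point map such that $n\ge(4-\varepsilon)n_0$ and, with high probability, the output obeys $\|\hat w-w^*\|\ge\gamma\|w^*\|$.*

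Part (b) covers all step sizes, momentum schemes and surrogate losses. The obstruction is computational. By Lemma 5.5 below with $\kappa=1$, the vector $w^*$ is the only zero of $\mathcal L$ in any $\mathcal K$ once $n\ge2(1+\varepsilon)n_0$.

## 4 Discussion and prior art

Work following [1] treats stochastic gradients [8], more general feature distributions [9] and agnostic labels [10]. Recently Chen and Maleki [7] proved that a variant of the algorithm of [1] is instance optimal for sparse weights. These papers do not determine the constant in the sample size. Our theorems, in turn, are limited to Gaussian features and a fixed $w^*$.

The closest explicit constants come from linear inverse problems, where convex recovery has its transition at $n_0$ [3, 4]. Oymak, Recht and Soltanolkotabi [2] obtain dimension-free rates from about $4n_0$ linear measurements for convex sets and $32n_0$ for nonconvex sets. For convex sets they also obtain a dimension-dependent rate from about $n_0$ measurements.

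Discarding the zero labels turns ReLU data into about $n/2$ linear measurements. This doubling is noted by Barbier et al. [5], and transitions at $n=2d$ for convex reformulations of ReLU networks appear in [6]. The identifiability threshold $2n_0$, including Theorem 3.4(a), is thus essentially a consequence of known results. The same reduction turns the dimension-free guarantees of [2] into $8n_0$ and $64n_0$. Theorem 3.3 lowers these to the optimal $2n_0$ and $4n_0$, using only gradients of the original loss. The reduction says nothing about descent on that loss, which is the subject of Theorem 3.1.

Several ingredients are borrowed. As $\lambda\to1$, $G_\lambda$ becomes a multiple of the GLM-tron direction [11]. The termwise nonnegativity of $\langle\nabla\mathcal L(w),w-w^*\rangle$ is used in [9]. The averaging is Krasnosel'skii–Mann relaxation. The potential in Section 5.3 is familiar from continuous gradient projection [13]. The one in Section 5.4 is suggested by the conditional-gradient view of shrinkage in [12]. Our lower bounds use the Dvoretzky–Milman phenomenon [16], a standard polarity argument (see [18]), and the resisting-oracle idea [17].

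Two limitations remain. For $\lambda=0$ started at the origin, we do not know the optimal constant, and Theorem 3.1(b) does not assert that this particular trajectory is trapped. Also, our contraction factors are closer to one than the factor $1/2$ that [1] obtains with many more samples. When $\beta=1$, the factor depends on $d/n$ through the step size.

## 5 Proofs

### 5.1 Preliminaries

We freely use Gaussian and spherical concentration and the inequalities of Hoeffding and Bernstein [16].

**Lemma 5.1 (Gordon [14]; see also [15]).** *Let $A\in\mathbb R^{n\times d}$, $g\in\mathbb R^n$ and $g'\in\mathbb R^d$ have independent standard Gaussian entries. For every $\mathcal A\subset\mathbb R^d\times\mathbb R^n$,*
$$\mathbb P\big(Au=z\text{ for some }(u,z)\in\mathcal A\big)\le2\,\mathbb P\Big(\inf_{(u,z)\in\mathcal A}\big[\,\big\|\|u\|g-z\big\|-\langle g',u\rangle\big]\le0\Big).$$

*Proof.* Take finitely many pairs $(u_i,z_i)$, unit vectors $\theta_j$, and an independent $\zeta\sim\mathcal N(0,1)$. Gordon's comparison inequality states that
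$$\mathbb P\Big(\min_i\max_j\big[\langle\theta_j,Au_i-z_i\rangle+\zeta\|u_i\|\big]<t\Big)\le\mathbb P\Big(\min_i\max_j\big[\langle\theta_j,\|u_i\|g-z_i\rangle-\langle g',u_i\rangle\big]<t\Big).$$
Restricting to $\zeta\le0$ removes $\zeta$ at the cost of a factor 2. Now exhaust countable dense subsets of the sphere and of $\mathcal A$, and let $t\downarrow0$. ∎

Write $w^*=\|w^*\|\bar u$ with $\|\bar u\|=1$. With $g\sim\mathcal N(0,I_n)$ independent of $X$, define
$$b=X\bar u,\qquad h_\perp=h-\langle h,\bar u\rangle\bar u,\qquad t(h)=\langle h,\bar u\rangle b+\|h_\perp\|g,$$
$$\mathcal H=\operatorname{conv}\big((\mathcal C\cap\mathcal B^d)\cup\{-\bar u\}\big).$$
Jensen's inequality gives $\mathbb E\sup_{h\in\mathcal H}\langle g',h_\perp\rangle\le\sqrt{n_0}$. Hence
$$\mathbb P\Big(\sup_{h\in\mathcal H}\langle g',h_\perp\rangle\ge\sqrt{n_0}+\eta\sqrt n\Big)\le e^{-\eta^2n/2}. \tag{5.1}$$

**Corollary 5.2.** *Let $\mathcal A(b)\subset\mathcal H\times\mathbb R^n$ depend only on $b$. Suppose that, with probability at least $1-p$, all $(h,z)\in\mathcal A(b)$ satisfy $\|z-t(h)\|\ge\sqrt{n_0}+\eta\sqrt n$. Then, with probability at least $1-2p-2e^{-\eta^2n/2}$, no $h$ has $(h,Xh)\in\mathcal A(b)$.*

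*Proof.* The restriction of $X$ to $\bar u^\perp$ is independent of $b$. Condition on $b$, apply Lemma 5.1 to the pairs $(h_\perp,z-\langle h,\bar u\rangle b)$, and use (5.1). ∎

The Chevet–Gordon inequality gives $\mathbb E\sup_{h\in\mathcal C\cap\mathcal B^d}\|Xh\|\le\sqrt n+\sqrt{n_0}$. By concentration and convexity, if $n\ge2n_0$ then with high probability
$$\|Xh\|\le2\sqrt n\quad\text{for all }h\in\mathcal H. \tag{5.2}$$

We also need two deterministic facts. First, $p=\mathcal P_{\mathcal K}(w^*+v)-w^*$ lies in $\mathcal C$ and obeys
$$\|p\|^2\le\kappa\langle p,v\rangle. \tag{5.3}$$
For convex $\mathcal K$ this is the variational inequality for projections. In general it follows by squaring $\|v-p\|\le\|v\|$.

Second, $G_\lambda$ has a potential.

**Lemma 5.3.** *For noiseless labels let $F_\lambda(w)=\mathcal L(w)+\frac{2\lambda}n\sum_iy_i\,\sigma(-\langle x_i,w\rangle)$. For all $w,\Delta$, with $h=w-w^*$,*
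$$F_\lambda(w+\Delta)\le F_\lambda(w)+\langle G_\lambda(w),\Delta\rangle+\|X\Delta\|^2/n, \tag{5.4}$$
$$F_0(w)\le F_\lambda(w)\le\|Xh\|^2/n,\qquad\langle G_\lambda(w),h\rangle\ge\lambda F_\lambda(w). \tag{5.5}$$

*Proof.* Consider one sample, with $a=\langle x_i,w\rangle$, $a^*=\langle x_i,w^*\rangle$ and $y=\sigma(a^*)$. Its contribution to $nF_\lambda$ is
$$f(a)=\sigma(a)^2-2(1-\lambda)y\sigma(a)-2\lambda ya+y^2.$$
Its contribution to $nG_\lambda$ is $f'(a)x_i$, where
$$f'(a)=(\sigma(a)-y)\big(1+\lambda+(1-\lambda)\operatorname{sgn}a\big). \tag{5.6}$$
The function $\sigma^2$ has a 2-Lipschitz derivative, and $-\sigma$ is concave with supergradient $-(1+\operatorname{sgn})/2$. This gives (5.4).

If $a>0$, then $f=(a-y)^2\le(a-a^*)^2$ and $f'(a)(a-a^*)\ge2f$. If $a\le0$ and $y=0$, then $f=f'=0$. If $a\le0<y$, then $f=y^2+2\lambda y|a|\le(a-a^*)^2$ and $f'(a)(a-a^*)\ge2\lambda y(y+|a|)\ge\lambda f$. Summing gives (5.5). ∎

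### 5.2 The basin constant (Proof of Lemma 2.3)

Let $m(b,t)=\min\{\sigma(b+t),|t|\}$. This function is positively homogeneous and 1-Lipschitz in $t$. The symmetry $z\mapsto-z$ gives $D(v)=\mathbb E\,m(z_1,\langle v,z\rangle)^2$. For unit $v$ and $\rho\in(0,1)$ put
$$\phi_{\rho,v}(z)=m(z_1/\rho,\langle v,z\rangle)^2,\qquad\phi_{0,v}(z)=\langle v,z\rangle^2\mathbf 1_{\{z_1>0\}}. \tag{5.7}$$
These functions are bounded by $\|z\|^2$ and are continuous in $(\rho,v)$ when $z_1\ne0$. Their mean is therefore continuous. It equals $D(\rho v)/\rho^2>0$ for $\rho>0$, and $1/2$ for $\rho=0$. It is below $1/2$ for $v=e_2$ and $\rho>0$. This proves everything except the value at $r_0$.

Since $1-r_0=r_0^2$, we have $2D(-r_0e_1)=r_0^4$. It remains to show that $2D(v)\ge r_0^2\|v\|^2$ for $\|v\|\le r_0$.

Let $p=v+e_1/2$ have length $\ell$ and angle $\varphi$ with $e_1$, and put $\vartheta=1-2/\pi$. Standard Gaussians with correlation $s$ satisfy
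$$\mathbb E|ZZ'|=\tfrac2\pi\big(\sqrt{1-s^2}+s\arcsin s\big)\le\tfrac2\pi+\vartheta s^2,$$
because the middle expression is a power series in $s^2$ with nonnegative coefficients summing to one. Hence
$$2D(v)=\mathbb E\big(|\langle p,z\rangle|-\tfrac12|z_1|\big)^2\ge(\ell-\tfrac12)^2+\vartheta\ell\sin^2\varphi,$$
while $\|v\|^2=(\ell-\tfrac12)^2+\ell(1-\cos\varphi)$.

If $\cos\varphi\ge0.06$, the claim follows from $1.06\,\vartheta>r_0^2$. In the remaining cases we show the sufficient bound $2D(v)\ge r_0^4=0.1458\ldots$. Put $\ell_0=r_0-\frac12$.

- If $\ell\le\ell_0$, then $2D(v)\ge(\frac12-\ell_0)^2=r_0^4$.
- If $0\le\cos\varphi<0.06$, then $2D(v)\ge(\ell-\frac12)^2+0.36\ell\ge0.1476$.
- If $\cos\varphi<0$ and $\ell>\ell_0$, then $\ell|\cos\varphi|\le r_0^2-\frac14-\ell^2$. Thus $\ell<0.37$ and $\ell^2\sin^2\varphi\ge(\ell^2-\ell_0^2)(\frac54-\ell^2)$. It follows that
$$2D(v)-r_0^4\ge\frac{\ell-\ell_0}{\ell}\,q(\ell),\qquad q(\ell)=\vartheta(\ell+\ell_0)(\tfrac54-\ell^2)-\ell(1-\ell_0-\ell).$$
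The cubic $q$ is convex on $[0,0.37]$, with $q(0.26)>0.0007$ and $-0.004<q'(0.26)<0$. Its tangent at $0.26$ is positive on this interval, so $q$ is too. ∎

### 5.3 Descent on the ReLU loss (Proofs of Theorem 3.1 and Corollary 3.2)

By scaling, assume $\|w^*\|=1$.

#### 5.3.1 The gradient points toward $w^*$

Choose $r'\in(r,1)$ with $(1+\varepsilon/2)c(r')\le(1+\varepsilon)c(r)$. Define $\eta$ by $3\eta=c(r')^{-1/2}\big(1-(1+\varepsilon/2)^{-1/2}\big)$.

**Lemma 5.4.** *With high probability, $\langle\nabla\mathcal L(w^*+h),h\rangle\ge2\eta^2\|h\|^2$ for all $h\in\mathcal C$ with $\|h\|\le r'$.*

*Proof.* Put $a=b+Xh$. Each term $(\sigma(a_i)-\sigma(b_i))(1+\operatorname{sgn}a_i)(a_i-b_i)$ is nonnegative. When $a_i>0$ it is at least $2(a_i-\sigma(b_i))^2\ge2m(b_i,a_i-b_i)^2$. So, with $m$ acting entrywise,
$$\langle\nabla\mathcal L(w^*+h),h\rangle\ge\tfrac2n\|m(b,Xh)\|^2.$$
Let $\mathcal A(b)$ consist of the pairs $(h,z)$ with $h\in\mathcal C$, $\|h\|=1$, and $\|m(b/\rho,z)\|<\eta\sqrt n$ for some $\rho\in(0,r']$. By homogeneity, it suffices to show that no $(h,Xh)$ lies in $\mathcal A(b)$.

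The functions (5.7) have mean at least $1/c(r')$ on the compact parameter set $[0,r']\times\mathbb S^1$. By dominated convergence, each parameter has a neighborhood over which the pointwise infimum of these functions has mean greater than $(c(r')^{-1/2}-\eta)^2$. Take a finite subcover and apply Bernstein's inequality to each infimum at the points $(b_i,g_i)$. With high probability,
$$\|m(b/\rho,t(h))\|\ge\big(c(r')^{-1/2}-\eta\big)\sqrt n$$
for all unit $h$ and $\rho\in(0,r']$. Since $m$ is 1-Lipschitz in its second argument, every $(h,z)\in\mathcal A(b)$ then satisfies
$$\|z-t(h)\|\ge\big(c(r')^{-1/2}-2\eta\big)\sqrt n\ge\sqrt{n_0}+\eta\sqrt n.$$
Corollary 5.2 completes the proof. ∎

#### 5.3.2 Convergence in the basin

Work on the events of Lemma 5.4 and (5.2). Take $\gamma\le\eta^2/32$ with $(1+8\gamma)r^2\le r'^2$. The iterates stay in the convex set $\mathcal K$. For $w\in\mathcal K$ and $h=w-w^*$, the potential $W=\frac12\|h\|^2+\mu\mathcal L(w)$ satisfies
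$$\|h\|^2\le2W\le(1+8\mu)\|h\|^2. \tag{5.8}$$

Suppose $\|h\|\le r'$, and let $\Delta=\mathcal P_{\mathcal K}(w-\mu\nabla\mathcal L(w))-w$. The next iterate is $w+\beta\Delta$; a subscript $+$ denotes values there. Inequality (5.3) and Lemma 5.4 give
$$\langle h+\mu\nabla\mathcal L(w),\Delta\rangle\le-\|\Delta\|^2-2\mu\eta^2\|h\|^2.$$
Together with (5.4), this yields
$$W_+\le W-\tfrac\beta2\|\Delta\|^2-2\beta\mu\eta^2\|h\|^2+\mu\beta^2\|X\Delta\|^2/n.$$

If $\mu\|X\|^2\le n/2$, the last term is at most $\frac\beta2\|\Delta\|^2$. If $\beta\le\gamma$, apply (5.2) to $h,h+\Delta\in\mathcal C$. The last term is then at most
$$\mu\beta^2\big(8\|\Delta\|^2+32\|h\|^2\big)\le\tfrac\beta2\|\Delta\|^2+\beta\mu\eta^2\|h\|^2.$$
In both cases $W_+\le(1-\beta\mu\eta^2)W$, since $W\le\|h\|^2$. By induction and (5.8), the iterates remain within distance $r'$ of $w^*$, and Theorem 3.1(a) follows. ∎

#### 5.3.3 The first step

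We have $w_1=\mathcal P_{\mathcal K}(\frac2nX^Ty)$. Given $b$, the vector $X^Ty$ is distributed as $\|y\|^2w^*+\|y\|g'_\perp$. Also $\mathbb E\|y\|^2=n/2$. For fixed $\delta>0$, inequalities (5.3), (5.1) and Bernstein's inequality give, with high probability,
$$\|w_1-w^*\|\le\delta+\sqrt{2(1+\delta)}\,\big(\sqrt{n_0/n}+\delta\big).$$
Under the hypothesis of Corollary 3.2, $2n_0/n\le r_0^2/(1+\varepsilon)$. The right side is therefore at most $r_0$ for small $\delta=\delta(\varepsilon)$. Lemma 2.3 and Theorem 3.1(a) now give the corollary. ∎

#### 5.3.4 A spurious local minimum

By continuity, choose $v\in\mathbb R^2$ with $\|v\|<r$, $v_2\ne0$ and $\|v\|^2/D(v)\ge(1-\varepsilon/2)c(r)$. For small $\delta>0$ set
$$R=(1+2\delta)\sqrt{nD(v)},\qquad Q=\big\{u\in\mathbb R^k:\|u\|_\infty\le R\sqrt{\pi/2}/k\big\},$$
so that $\omega(Q)=R$. In $\mathbb R^2\times\mathbb R^k$ take
$$w^*=(e_1,0),\qquad\mathcal K=\operatorname{conv}\big(\{w^*\}\cup(\{e_1+v\}\times Q)\big).$$
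Elements of $\mathcal C\cap\mathcal B^d$ have the form $s(v,u)$ with $u\in Q$ and $0\le s\le1/\|v\|$. Thus $\sqrt{n_0}\le1+R/\|v\|$, which gives $n\ge(1-\varepsilon)c(r)n_0$ for small $\delta$ and large $n$.

Split $X=[X_1,X_2]$ accordingly. As $k\to\infty$, the law of large numbers shows that the support function of $X_2Q$ converges almost surely to $R\|\cdot\|$. By convexity the convergence is uniform on the sphere. Fix $k$ so large that $\|(v,u)\|\le r$ for all $u\in Q$ and, with probability at least $1-e^{-n}$,
$$X_2Q\supset(1+\delta)\sqrt{nD(v)}\;\mathcal B^n.$$

Let $a=X_1(e_1+v)$ and $S_i=(-\infty,0)\cup\{b_i\}$. Then $\operatorname{dist}(a_i,S_i)=m(b_i,a_i-b_i)$. By Bernstein's inequality, $\operatorname{dist}(a,\prod_iS_i)<(1+\delta)\sqrt{nD(v)}$ with high probability. Hence some $w=(e_1+v,u)\in\mathcal K$ has $Xw\in\prod_iS_i$, with $(Xw)_i=a_i$ whenever $a_i<0$.

Each summand of $\mathcal L$ either vanishes at $w$ or is constant near $w$. So $w$ is a local minimum and $\nabla\mathcal L(w)=0$. Finally, $v_2\ne0$ implies that with high probability some $i$ has $a_i<0<b_i$, and then $\mathcal L(w)>0$. This proves Theorem 3.1(b). ∎

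### 5.4 Global convergence (Proof of Theorem 3.3)

In this section $\eta=\varepsilon/50$. When $\mathcal K$ is nonconvex, averaging can move the error out of $\mathcal C$. We therefore need to control the loss on all dilates of $\mathcal H$.

#### 5.4.1 Growth of the loss at every scale

**Lemma 5.5.** *Let $\mathcal K$ be any closed set, and suppose (3.2) holds for some $\kappa\in\{1,2\}$. With high probability, for all $s\ge0$ and $h\in s\mathcal H$,*
$$\|h\|^2\le(1-8\eta)\frac{s^2}\kappa+\eta^{-3}F_0(w^*+h). \tag{5.9}$$

*Proof.* We first claim that, for real $a,t,\delta$,
$$\delta^2+\eta^{-2}\big(\sigma(a+t+\delta)-\sigma(a)\big)^2\ge(1-2\eta)^2t^2\,\mathbf 1_{\{a+\eta t\ge0\}}. \tag{5.10}$$
We may assume $a+\eta t\ge0$ and $|\delta|<(1-2\eta)|t|$. If $t>0$, then
$$\sigma(a+t+\delta)-\sigma(a)\ge\sigma(a+2\eta t)-\sigma(a+\eta t)=\eta t.$$
If $t<0$, then $\sigma(a)-\sigma(a+t+\delta)\ge\sigma(a)-\sigma(a+\eta t)=\eta|t|$. This proves (5.10).

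Next, let $\zeta_i=(b_i,g_i)$. With high probability,
$$\sum_i\langle v,\zeta_i\rangle^2\mathbf 1_{\{\langle q,\zeta_i\rangle\ge0\}}\ge(1-\eta)\frac n2\|v\|^2\quad\text{for all }v,q\in\mathbb R^2. \tag{5.11}$$
To see this, cut the plane into $2N$ equal sectors, where $N=\lceil4/\eta\rceil$. Every half-plane through the origin contains a union $U$ of $N-1$ consecutive sectors. Adding one sector to $U$ gives a half-plane, so $\mathbb E[\zeta_i\zeta_i^T\mathbf 1_U]\succeq(\frac12-\frac1N)I$. By Bernstein's inequality, the empirical versions of these $2N$ matrices are entrywise within $\eta/8$ of their means with high probability. This gives (5.11).

Let $\mathcal A(b)$ consist of the pairs $(h,z)$ with $h\in\mathcal H$, $\kappa\|h\|^2\ge1-8\eta$, and
$$\|\sigma(\rho b+z)-\sigma(\rho b)\|^2<\eta^3n\|h\|^2\quad\text{for some }\rho\ge0.$$
A violation of (5.9) gives $(h/s,Xh/s)\in\mathcal A(b)$, with $\rho=\|w^*\|/s$.

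For $(h,z)\in\mathcal A(b)$, sum (5.10) with $a=\rho b_i$, $t=t_i(h)$ and $\delta=z_i-t_i(h)$. By (5.11),
$$\|z-t(h)\|^2\ge\Big(\frac{(1-2\eta)^2(1-\eta)}2-\eta\Big)n\|h\|^2\ge(1-15\eta)\frac n{2\kappa}\ge(1-10\eta)^2\frac n{2\kappa}.$$
On the other hand, $(1+\varepsilon)^{-1/2}\le1-\varepsilon/4\le1-12\eta$ and $\sqrt{2\kappa}\le2$. So (3.2) gives $\sqrt{n_0}+\eta\sqrt n\le(1-10\eta)\sqrt{n/(2\kappa)}$, and Corollary 5.2 applies. ∎

#### 5.4.2 Bounding one step

Work on the events (5.2) and (5.9). Let $F=F_\lambda$ and $G^\circ$ be the potential and the direction computed from noiseless labels. Let $G$ be the direction actually used, and put $\nu=\|\xi\|/\sqrt n$. Formula (5.6) for the direction holds for arbitrary labels, and its second factor is at most 2. With (5.2), this gives
$$|\langle G-G^\circ,p\rangle|\le4\nu\|p\|\quad\text{for all }p\in\mathcal C. \tag{5.12}$$

Set $h_\tau=w_\tau-w^*$ and $p_\tau=\mathcal P_{\mathcal K}(w_\tau-\mu G(w_\tau))-w^*$. Define $s_0=\|h_0\|$ and update $s_\tau$ alongside the error:
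$$h_{\tau+1}=(1-\beta)h_\tau+\beta p_\tau,\qquad s_{\tau+1}=(1-\beta)s_\tau+\beta\|p_\tau\|.$$
We have $h_0\in s_0\mathcal H$ and $p_\tau\in\|p_\tau\|\mathcal H$. Convexity of $\mathcal H$ therefore gives $h_\tau\in s_\tau\mathcal H$ for all $\tau$.

Drop the index $\tau$ and let $\Phi=\mu F(w)-\frac12\|h\|^2$. By (5.4), (5.2) and concavity of $-\|\cdot\|^2$,
$$\frac{\Phi_+-\Phi}\beta\le\langle\mu G^\circ-h,p\rangle+\big(\|h\|^2-\mu\langle G^\circ,h\rangle\big)+4\mu\beta(\|p\|+s)^2.$$
We bound the three terms in turn.

- By (5.3) and (5.12), the first is at most
$$-\frac{\|p\|^2}\kappa+4\mu\nu\|p\|\le-(1-\eta)\frac{\|p\|^2}\kappa+\frac{8\mu^2\nu^2}\eta.$$
- By (5.9), (5.5) and $\eta^{-3}\le\mu\lambda/2$, the second is at most $(1-8\eta)s^2/\kappa-\mu\lambda F/2$.
- Since $\beta\le\eta/(16\mu)$, the third is at most $\eta(\|p\|^2+s^2)/\kappa$.

#### 5.4.3 Combining the bounds

Let $V=\Phi+(1-2\eta)s^2/\kappa$. Convexity gives $s_+^2-s^2\le\beta(\|p\|^2-s^2)$. When we add the bounds, the terms in $\|p\|^2$ cancel:
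$$\frac{V_+-V}\beta\le-5\eta\frac{s^2}\kappa-\frac\lambda2\mu F+\frac{8\mu^2\nu^2}\eta\le-\alpha V+\frac{8\mu^2\nu^2}\eta.$$
The last step uses $V\le\mu F+s^2/\kappa$.

Inequality (5.9) gives $V\ge\frac12\|h\|^2$. Inequalities (5.5) and (5.2) give $V_0\le(4\mu+1)\|h_0\|^2$. Iterating,
$$\|h_\tau\|^2\le9\mu(1-\alpha\beta)^\tau\|h_0\|^2+\frac{16\mu^2\nu^2}{\alpha\eta}.$$
Taking square roots proves the theorem. ∎

### 5.5 Lower bounds (Proof of Theorem 3.4)

#### 5.5.1 Convex constraints

Let $n_+$ be the number of positive labels. By Hoeffding's inequality, $n_+\le(1-\varepsilon/4)n_0$ with probability at least $1-e^{-\varepsilon^2n_0/16}$. Condition on the set of samples with positive labels, and multiply their rows by independent random signs. The result is a standard Gaussian matrix $A\in\mathbb R^{n_+\times d}$.

The convex cone $\mathcal C_0=\bigcup_{s\ge0}s(\mathcal K-w^*)$ has closure $\mathcal C$. Suppose $\ker A\cap\mathcal C_0=\{0\}$. If $A\mathcal C_0=\mathbb R^{n_+}$, then each $u\in\mathcal C_0$ has a partner $u'\in\mathcal C_0$ with $A(u+u')=0$, so $u'=-u$. Then $\mathcal C_0$ is a subspace of dimension $n_+$, contradicting $n_+<n_0$.

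Hence $A\mathcal C_0$ lies in a half-space. Equivalently, $A^T\theta$ lies in the polar cone $\mathcal C^\circ$ for some unit $\theta$. By Lemma 5.1 applied to $A^T$, this has probability at most
$$2\,\mathbb P\big(\operatorname{dist}(g,\mathcal C^\circ)\le\|g'\|\big),\qquad g\sim\mathcal N(0,I_d),\quad g'\sim\mathcal N(0,I_{n_+}).$$
Now $\operatorname{dist}(g,\mathcal C^\circ)=\sup_{u\in\mathcal C\cap\mathcal B^d}\langle g,u\rangle$ has mean $\sqrt{n_0}$, whereas $\mathbb E\|g'\|\le(1-\varepsilon/8)\sqrt{n_0}$. By concentration, the probability is at most $Ce^{-\gamma n_0}$.

Outside this event, take a nonzero $h\in\ker A\cap\mathcal C_0$. The remaining samples have $b_i<0$ almost surely. So for small $s>0$, the point $w^*+sh$ lies in $\mathcal K$ and produces the same labels as $w^*$. ∎

#### 5.5.2 Nonconvex constraints

We hide $w^*$ among decoys so that no projection returns it.

**The instance.** Put
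$$\delta=\frac\varepsilon{52},\qquad k=\Big\lceil\frac{2n}{\delta^2}\Big\rceil,\qquad a=\sqrt{\frac n{2k}}\le\frac\delta2,\qquad M=\big\lceil e^{(1+11\delta)n/4}\big\rceil.$$
Draw $u_0,\dots,u_M$ independently and uniformly from $\mathbb S^{k-1}$. For a constant $\rho\in(0,1)$ chosen below, set
$$\mathcal K=\{(1,\rho u_j):0\le j\le M\}\subset\mathbb R^{1+k},\qquad w^*=(1,\rho u_0).$$
Projecting a query $(q,v)$ onto $\mathcal K$ amounts to maximizing $\langle v,u_j\rangle$. Break ties in favor of the largest index.

**Its complexity.** We have $\mathbb P(\langle u_j,u_0\rangle>\delta)\le e^{-k\delta^2/2}\le e^{-n}$. So with high probability, $\|u_j-u_0\|^2\ge2(1-\delta)$ for all $j\ge1$. On this event, for large $n$,
$$n_0\le\frac{\big(\mathbb E_g\max_{0\le j\le M}\langle g,u_j-u_0\rangle\big)^2}{2(1-\delta)}\le\frac{\log(M+1)}{1-\delta}\le\frac{(1+12\delta)n}{4(1-\delta)}\le\frac n{4-\varepsilon}.$$

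**Every direction has a good decoy.** With high probability,
$$\max_{j\ge1}\langle v,u_j\rangle\ge(1+3\delta)a\|v\|\quad\text{for all }v\in\mathbb R^k. \tag{5.13}$$
Indeed, a spherical cap has at least the area of its base. For unit $v$, this gives $\mathbb P(\langle v,u_j\rangle\ge s)\ge(1-s^2)^{k/2}/(2k)$. At $s=(1+4\delta)a$ we have $-\log(1-s^2)\le(1+\delta)s^2$, so this probability is at least $e^{-(1+10\delta)n/4}/(2k)$. All $M$ decoys therefore miss the cap with probability at most $\exp(-e^{\delta n/4}/(2k))$. A union bound over a $\delta a$-net of size $(3/(\delta a))^k$ proves (5.13).

**The positive labels.** Let $J^*=\{i:\langle x_i,w^*\rangle>0\}$, and let $J_0$ be the set of samples whose first coordinate is positive. Given $u_0$, each index lies in $J^*\triangle J_0$ independently with probability $\arctan(\rho)/\pi\le\rho/2$. Thus with high probability $J^*$ belongs to
$$\mathcal J=\big\{J:\ |J\triangle J_0|\le\rho n,\ \ |J|\le(1+\delta)n/2\big\}.$$
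This family depends only on $X$ and has at most $(e/\rho)^{\rho n}$ members.

**Simulated runs.** Fix $X$, the decoys, the algorithm's random seed and a set $J\in\mathcal J$. Let $N\le e^{\gamma n}$ be the query budget. Run the algorithm, for at most $N$ queries, with the labels outside $J$ replaced by zero and with projections onto $\mathcal K\setminus\{w^*\}$. Count its output as one more query.

Let $\Pi$ be the orthogonal projection of $\mathbb R^k$ onto the span of the $\mathbb R^k$-components of $x_i$, $i\in J$. The simulated run depends on $u_0$ only through $\Pi u_0$. Given $\Pi u_0$, the vector $(I-\Pi)u_0$ is uniform on a sphere of radius at most one, in a space of dimension at least $k/2$. Each simulated query $(q,v)$ therefore satisfies
$$\mathbb P\big(\langle v,(I-\Pi)u_0\rangle>\delta a\|v\|\big)\le e^{-\delta^2n/8}.$$
Moreover, $\mathbb E\|\Pi u_0\|\le\sqrt{|J|/k}\le(1+\delta)a$. Spherical concentration gives $\|\Pi u_0\|\le(1+2\delta)a$ except with probability $2e^{-c_1\delta^2n}$, for an absolute constant $c_1\le1/8$. Hence, except with probability $(N+3)e^{-c_1\delta^2n}$, all simulated queries obey
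$$\langle v,u_0\rangle\le(1+3\delta)a\|v\|. \tag{5.14}$$
Choose $\rho$ with $\rho\log(e/\rho)\le c_1\delta^2/3$, and take $\gamma\le\min(c_1\delta^2/3,\rho/2)$. By a union bound, (5.14) holds with high probability for all $J\in\mathcal J$ at once.

**The actual run.** For $J=J^*$ the simulated labels are the true labels. By (5.13), (5.14) and the tie-breaking rule, restoring $w^*$ to the set changes none of the answers. By induction on the queries, the actual run coincides with this simulated run.

Its output $\hat w=(q,v)$ satisfies $\langle v,u_0\rangle\le\|v\|/2$ by (5.14). Therefore
$$\|\hat w-w^*\|^2\ge\|v\|^2-\rho\|v\|+\rho^2\ge\tfrac34\rho^2\ge\gamma^2\|w^*\|^2.$$
Averaging over $u_0,\dots,u_M$ yields a fixed instance with $n\ge(4-\varepsilon)n_0$ on which the algorithm fails with high probability. ∎
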